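# Inherited Error: A Sharp Stability Threshold for MemQ on Growing Provenance DAGs

Claude

*Autonomous unpublished manuscript*

## Abstract

MemQ learns Q-values for the memories of an LLM agent by sending TD errors backward through a provenance DAG. It is known to converge when the DAG is fixed. In use, however, the DAG grows, and each new memory inherits the mean value of its parents. We ask whether this growing process is stable. With one retrieved memory and one task per update, it is stable **if and only if** $\gamma\lambda\le\kappa_D\,\alpha(1-\gamma)$, where the explicit constant $\kappa_D$ decreases from $1/4$ to $3-2\sqrt2$ with the trace depth $D$. The step size $\alpha$ must therefore be sufficiently *large*. Above the threshold, values diverge almost surely under a broad class of exploring policies, even if every task succeeds and updates are clipped. For $k$ retrieved memories, any epoch size, and noisy rewards, we prove polynomial divergence under these policies whenever $\gamma\lambda>\kappa_D\,\alpha(k-\gamma)$. All eight published MemQ configurations satisfy this inequality. We also solve the mean dynamics exactly under uniform single-memory retrieval.

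## 1 Introduction

A frozen language model can improve by storing its experience and learning which entries to retrieve. MemRL (Zhang et al., 2026) scores each memory by a moving average of rewards. MemQ (Liao et al., 2026) also records which memories were retrieved when each new one was built, and passes TD errors to ancestors with weight $(\gamma\lambda)^d$ at depth $d$.

Liao et al. prove that their full-buffer update converges on a fixed DAG for every step size in $(0,2)$. The proof rests on triangularity: information moves only from newer memories to older ones. Their algorithm also moves information the other way, because a new memory starts at the mean value of its parents.

These two flows form a *feedback loop*. A memory copies its error into many children. Each child later corrects its own copy and forwards the correction to the parent, which is thus corrected many times for one error. The parent overshoots, and its next children inherit the overshoot.

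We determine when this loop destabilizes learning. Our contributions are:

1. We find the **exact stability threshold** for single-memory retrieval at every trace depth. The same threshold governs worst-case and randomized retrieval.
2. We prove **almost-sure polynomial divergence** for all retrieval and epoch sizes, with MemQ's path-count normalization in place. In the worst case, retrieving several memories can be unstable for every $\lambda>0$.
3. We compute the **exact growth exponent** of the oldest memory's expected error under uniform single-memory retrieval with untruncated traces.

## 2 Related Works

### 2.1 Value Learning in Memory Agents

The closest result is the fixed-DAG theorem of Liao et al. (2026, Theorem A.1). Zhang et al. (2026) and Zheng et al. (2026) analyze moving-average updates without traces. CoEvo-Mem (Ye et al., 2026) also uses parent-mean initialization, but propagates credit over a different graph and projects values onto an interval. Other work studies failures caused by self-graded rewards (Asadolahi et al., 2026) and by credit shared among co-retrieved memories (Yang et al., 2026). The failure studied here occurs with exact rewards and one retrieved memory. We know of no earlier stability analysis of MemQ on a growing DAG.

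### 2.2 Stability of Iterative Methods

The classical divergence examples for TD learning use function approximation (Baird, 1995; Tsitsiklis and Van Roy, 1997). For finite tabular problems, Harutyunyan et al. (2016) show that uncorrected off-policy traces converge when $\lambda$ is small relative to $(1-\gamma)/\gamma$. Our condition is necessary as well as sufficient, and it contains the step size.

Chazan and Miranker (1969) showed that convergence of a linear iteration under all asynchronous schedules is governed by the entrywise absolute value of its matrix. Our threshold follows the same principle. Their schedules may use stale values, which MemQ does not allow, so we avoid cancellation using the tree order. The weighted norms and exponential tilting in our proofs are standard tools.

## 3 Problem Formulation

We study the value recursion in Algorithm 1 of Liao et al. Fix $\alpha,\lambda\in(0,1]$, $\gamma\in(0,1)$, and $D\in\{1,2,\dots,\infty\}$, and write $\beta=\gamma\lambda$.

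**Definition 1 (Growing MemQ).** The store starts with $k$ parentless memories of value $Q_0$. An epoch has $B$ tasks. Task $j$ retrieves a set $A_j$ of $k$ memories, receives a reward $R_j\in[0,1]$, and creates a memory $c_j$ with parents $A_j$ and value $Q(c_j)=k^{-1}\sum_{u\in A_j}Q(u)$. At the end of the epoch, all values are updated simultaneously:

$$
Q(v)\leftarrow Q(v)+\frac{\alpha}{N_v}\sum_j\sum_{u\in A_j}\ \sum_{p\in\mathcal P_D(u\rightsquigarrow v)}\beta^{|p|}\bigl(R_j+\gamma Q(c_j)-Q(u)\bigr).\tag{1}
$$

Here $\mathcal P_D(u\rightsquigarrow v)$ consists of the backward paths of length $0,\dots,D$, and $N_v$ is the number of summands. If $N_v=0$, the value is unchanged. The *clipped* version truncates each increment to $[-\epsilon_{\rm clip},\epsilon_{\rm clip}]$. Updates are unclipped unless stated otherwise.

**Errors and influence.** Let $n$ denote the store size. Fix a reference reward $r\in[0,1]$. If every reward equals $r$, the correct value of every memory is $r/(1-\gamma)$. The *error* of $v$ is $e(v)=Q(v)-r/(1-\gamma)$, and we assume that the initial error $e_0$ is nonzero.

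For a fixed retrieval history, each value is linear in $Q_0$ and the rewards. The *influence* of one of these inputs is the absolute value of its coefficient.

**Definition 2 (Diffuse retrieval).** A policy is *diffuse* if there are constants $a,a'>0$ such that, given the past, each $k$-set is retrieved with probability at most $a'n^{-k}$, and each $k$-set present at the start of the epoch is retrieved with probability at least $an^{-k}$.

A diffuse policy may depend on the learned values. Examples include uniform retrieval, softmax retrieval with bounded scores, and $\varepsilon$-greedy top-$k$ selection with $\varepsilon>0$ from a uniformly random candidate pool of fixed size. Assumptions on rewards below are conditional on the past and on the retrieved set.

## 4 Method

### 4.1 The Feedback Loop

Define

$$
\eta=\alpha\Bigl(1-\frac\gamma k\Bigr),\qquad \kappa=\frac{\beta}{k\eta}=\frac{\gamma\lambda}{\alpha(k-\gamma)}.
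$$

Consider a rooted tree carrying errors $e$, and let $u^{(d)}$ be the ancestor of $u$ at distance $d$. A *move* at $u$, with $z=e(u)$, adds a child of $u$ with error $z/k$ and sets

$$
e(u^{(d)})\leftarrow e(u^{(d)})-\eta\beta^d z\qquad(0\le d\le D)\tag{2}
$$

for the ancestors that exist. For $k=B=1$ and reward $r$, this is exactly Eq. (1). For general $k$, it describes a perturbation within one lineage when the other retrieved memories are unperturbed.

**An example.** Take $k=B=1$, $\alpha=0.3$, $\gamma=0.5$, $\lambda=0.7$, and let every task succeed. Retrieve the root ten times, then retrieve each of its children ten times. The root's error is multiplied by

$$
0.85^{10}-\tfrac73\,(1-0.85^{10})^2\approx-1.31 .
$$

One more retrieval copies this error into a leaf, where the procedure can be repeated. A smaller step size strengthens the loop, since a memory then produces more copies of its error before correcting it.

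### 4.2 The Critical Gain

Let

$$
\phi_D(x)=\sum_{d=1}^D x^d,\qquad \kappa_D=\max_{0<x<1}x\bigl(1-\phi_D(x)\bigr).\tag{3}
$$

Thus $\kappa_1=1/4$, $\kappa_2=5/27$, $\kappa_4\approx0.1725$, and $\kappa_\infty=3-2\sqrt2$. The schedule in the example needs $\kappa>1$. Our main lemma reaches the optimal constant by using the overshoot at every level of a deep tree.

**Lemma 4.1 (Amplification).** *Suppose $\kappa>\kappa_D$, and start from a single root $o$ with error $1$. For every $L$, there is a finite sequence of moves that ends with $|e(o)|\ge L$ and moves only at vertices with $|e|\le1$.*

Take $L=2k$ and append one move at the root. This gives a fixed sequence of $m\ge2$ moves whose last-born leaf has $|e|\ge2$. We call it the *doubling sequence*.

## 5 Results

We address four questions: (RQ1) When is the growing process stable? (RQ2) Do larger retrieval sets and epochs prevent divergence? (RQ3) How fast does the error grow? (RQ4) What follows for the published configurations? All proofs are in Appendix A.

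### 5.1 RQ1: When is the growing process stable?

**Theorem 5.1 (Sharp threshold).** *Let $k=B=1$ and $1\le D\le\infty$.*

*(i) Suppose $\kappa\le\kappa_D$. For every retrieval history, the influence of $Q_0$ on any value is at most $1$, and that of any one reward is at most $2\alpha$. If all rewards equal $r$, then $|e(v)|\le|e_0|$ throughout, every value converges, and $e(v)\to0$ for every $v$ retrieved infinitely often.*

*(ii) Suppose $\kappa>\kappa_D$ and all rewards equal $r$. For some retrieval history, $\max_v|e(v)|$ grows exponentially in $n$.*

*(iii) Suppose $\kappa>\kappa_D$, the policy is diffuse, and each reward equals $r$ with probability at least $p_0>0$. There is $c>0$ such that, almost surely, $\max_v|e(v)|\ge n^c$ for all large $n$. With clipping at any positive level, the values are still almost surely unbounded.*

There is no intermediate regime. Under constant rewards and diffuse retrieval, either no error ever exceeds the initial one, or the errors are almost surely unbounded.

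**Both directions of the loop matter.** Setting $\lambda=0$ removes the backward flow. Initializing every memory at $Q_0$ removes the forward flow. For $k=B=1$, a reward perturbation then follows Eq. (2) with $\alpha$ in place of $\eta$ and with unperturbed children. Its $\ell^1$ norm cannot increase when $\gamma\lambda\le1/2$.

### 5.2 RQ2: Do larger retrieval sets and epochs prevent divergence?

**Theorem 5.2 (Divergence for all retrieval and epoch sizes).** *Let $k,B\ge1$ and $D<\infty$, and suppose $\gamma\lambda>\kappa_D\,\alpha(k-\gamma)$. Suppose the policy is diffuse and each of the rewards $0$ and $1$ has probability at least $p_0>0$. There is $c>0$ such that, almost surely, at the end of every sufficiently late epoch,*

$$
\max_vQ(v)-\min_vQ(v)\ge n^c,
$$

*and some single reward has influence at least $n^c$ on some value.*

Averaging over $k$ parents weakens the loop within a lineage. It also lets errors from separate lineages merge, which can remove the worst-case stable region altogether.

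**Proposition 5.3 (No safe trace decay).** *Let $k\ge2$, $B=1$, and $k\alpha(1-\gamma)<1$, and let all rewards equal $r$. For every $\lambda>0$ and $D\ge1$, some retrieval history makes $\max_v|e(v)|$ grow exponentially in $n$.*

### 5.3 RQ3: How fast does the error grow?

The almost-sure proofs rely on rare retrieval patterns and give very small exponents. Under uniform retrieval, we can compute the expected error of the oldest memory exactly.

**Theorem 5.4 (Exact mean dynamics).** *Let $k=B=1$, $D=\infty$, and $\kappa\ne1$. Suppose retrieval is uniform and each reward has mean $r$. Put $s(y)=\beta-\eta+2iy\sqrt{\beta\eta}$ and $p_n(s)=\prod_{j=1}^{n-1}(1+s/j)$. The error of the initial memory $o$ at store size $n$ satisfies*

$$
\frac{\mathbb E\,e_n(o)}{e_0}=\Bigl(1+\frac1\kappa\Bigr)\mathbf 1\{\kappa>1\}-\frac{2\eta}{\pi}\int_{-1}^1\frac{p_n(s(y))}{s(y)}\sqrt{1-y^2}\,dy.\tag{4}
$$

*Consequently, for constants $C\neq0$ and $\theta_0$,*

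$$
\mathbb E\,e_n(o)=\frac{C\,n^{\gamma\lambda-\alpha(1-\gamma)}}{(\log n)^{3/2}}\Bigl(\cos\bigl(2\sqrt{\beta\eta}\,\log n+\theta_0\bigr)+o(1)\Bigr).
$$

For $\kappa>1$, even the expected value of the first memory oscillates without bound. For $3-2\sqrt2<\kappa<1$ and constant rewards, that expectation converges to the correct value while the largest error in the store diverges almost surely.

### 5.4 RQ4: What follows for the published configurations?

Liao et al. use $\alpha=0.3$ and $D=4$. We take $k$ to be their $k_{\rm top}$.

| Benchmark | $\gamma$ | $\lambda$ | $k$ | $\kappa$ | $k\alpha(1-\gamma)$ |
|---|---|---|---|---|---|
| LLAB, GPQA | 0.5 | 0.7 | 5 | 0.259 | 0.75 |
| BFCL, AutomationBench | 0.5 | 0.8 | 5 | 0.296 | 0.75 |
| LiveCodeBench | 0.3 | 0.95 | 3 | 0.352 | 0.63 |
| DSBench | 0.9 | 0.5 | 5 | 0.366 | 0.15 |
| MMMU Pro | 0.5 | 0.7 | 3 | 0.467 | 0.45 |
| ERQA | 0.5 | 0.99 | 3 | 0.660 | 0.45 |

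Every row satisfies $\kappa>\kappa_4\approx0.1725$ and $k\alpha(1-\gamma)<1$.

**Limitations.** Our results are asymptotic and do not contradict the reported experiments, which last at most 100 epochs. Similarity-based retrieval need not be diffuse, and three configurations use no exploration. We do not claim that the condition in Theorem 5.2 is necessary. Finally, Theorem 5.1(i) bounds each reward's influence separately, so it does not rule out accumulation of noise from many rewards.

## 6 Conclusion

Convergence on every fixed provenance DAG does not imply stability on a growing one. Value inheritance and eligibility traces form a loop with gain $\gamma\lambda/(\alpha(k-\gamma))$. For single-memory retrieval, its critical value is exactly $\kappa_D$. Lowering the step size raises the gain, and clipping increments does not keep values bounded. The exact threshold for bounded influence under diffuse retrieval with $k\ge2$ remains open.

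## A Theoretical Analysis of Growing MemQ

### A.1 Preliminaries

A leaf keeps its birth value until it is retrieved. The subtree of a vertex is unaffected by moves outside it. Hence a sequence of moves designed for a root with error $1$ can be run from any leaf with error $b$, and it produces $b$ times the same errors in that subtree.

Let $b(v)$ be the birth error of $v$. Let $C(v)$ be the sum of $\eta|z|$ over all moves at $v$. Each such move lowers $|e(v)|$ by exactly $\eta|z|$, and

$$
\sum_{w\text{ child of }v}|b(w)|=\frac{C(v)}{k\eta}=\frac\kappa\beta\,C(v).\tag{5}
$$

We use the Chernoff bounds for $W$ adapted events. If each has conditional probability at most $p$, then more than $2Wp$ occur with probability at most $e^{-Wp/3}$. If each has conditional probability at least $p$, then fewer than $Wp/2$ occur with probability at most $e^{-Wp/8}$.

### A.2 Amplification

*Proof of Lemma 4.1.* We build a schedule in which errors of opposite signs almost never cancel, and show that it has $C(o)=\infty$. A small share of the root's children is held back and used at the end.

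Choose an integer $q\ge1$ such that $\kappa'=\kappa\bigl(1-(1-\eta)^q\bigr)>\kappa_D$.

**Avoiding cancellation.** When a move adds $t$ to the error of a strict ancestor $v$, call

$$
|e(v)|+|t|-|e(v)+t|\in[0,\,2|e(v)|]
$$

the *waste* at $v$. For $\epsilon>0$ we define a finite procedure $\mathrm{Clear}(u,\epsilon)$, which moves only at $u$ and its ancestors and has three properties:

- Its total waste is at most $\epsilon$.
- Before each move, the strict ancestors of the moving vertex have total absolute error at most $\epsilon$.
- At the end, $u$ and its ancestors have total absolute error at most $\epsilon$.

For $u=o$, make at least $q+1$ consecutive moves at $o$, continuing until $|e(o)|\le\epsilon$. Declare the $(q+1)$-st child created by this call *reserved*. The errors of the call's children form a geometric sequence with ratio $1-\eta$. The reserved child therefore holds between $\eta(1-\eta)^q$ and $(1-\eta)^q$ of their total absolute error.

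For $u\ne o$, choose $N\ge1$ with $(1-\eta)^N|e(u)|\le\epsilon/2$, and put $\epsilon'=\epsilon/(3N+1)$. Alternate $N+1$ calls of $\mathrm{Clear}(u^{(1)},\epsilon')$ with $N$ moves at $u$. The calls do not change $e(u)$. The waste is at most $(N+1)\epsilon'+2N\epsilon'=\epsilon$, and the other two properties follow by induction on depth.

Now fix $0<\epsilon\le1-\eta\beta$, to be decreased below. Run $\mathrm{Clear}(u_i,2^{-i}\epsilon)$ for $i=1,2,\dots$. The list $(u_i)$ proceeds in rounds, each containing all unreserved vertices present at its start. Every unreserved vertex is cleared infinitely often, reserved vertices remain leaves, and the total waste is at most $\epsilon$. All errors stay in $[-1,1]$, because a move leaves each strict ancestor with absolute error at most $\epsilon+\eta\beta$.

**A balance inequality.** At every finite time,

$$
|e(v)|=|b(v)|-C(v)+\sum_{j=1}^D\beta^j\sum_{w:\,w^{(j)}=v}C(w)-\mathrm{waste}(v).
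$$

For unreserved $v$, the left side tends to zero along the ends of the calls $\mathrm{Clear}(u_i,2^{-i}\epsilon)$ with $u_i=v$. Move $C(v)$ to the left and pass to the limit in $[0,\infty]$. Let $y_d=\beta^d\sum_{\operatorname{depth}(v)=d}C(v)$, taken over the whole schedule, and let $y_{-1}=0$. Summing over the unreserved vertices of depth $d$ and using Eq. (5) gives

$$
y_d\ \ge\ \mathbf 1\{d=0\}+\kappa' y_{d-1}+\sum_{j=1}^Dy_{d+j}-\epsilon.\tag{6}
$$

**The inequality has no finite solution.** Suppose $y_0<\infty$. Eq. (6) gives $y_{d+1}\le y_d+\epsilon$, so every $y_d$ is finite.

Let $x$ minimize $\kappa'/x+\phi_D(x)$ over $(0,\infty)$, or over $(0,1)$ if $D=\infty$, and call the minimum $\sigma$. Then $\sigma>1$. For $x<1$ this follows from $\kappa'>\kappa_D$, and for $x\ge1$ it follows from $\phi_D(x)\ge1$. Stationarity gives $\kappa'/x=\sum_{j=1}^Djx^j$.

Put $V=\kappa'/x+\sum_{j=1}^Dj^2x^j$, and choose an integer $H\ge0$ with $(\sigma-1)(H+1)\ge V$. For $d\in\mathbb Z$, define

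$$
f(d)=(d+1)(H+1-d),\qquad \ell_d=x^{-d}f(d).
$$

We have $f\ge H+1$ on $\{0,\dots,H\}$ and $f\le0$ at all other integers.

Multiply Eq. (6) by $\ell_d$ and sum over $0\le d\le H$. For $0\le i\le H$, the coefficient of $y_i$ on the right is at least

$$
\kappa'\ell_{i+1}+\sum_{j=1}^D\ell_{i-j}
=x^{-i}\Bigl[\frac{\kappa'}xf(i+1)+\sum_{j=1}^Dx^jf(i-j)\Bigr]
=x^{-i}\bigl[\sigma f(i)-V\bigr]\ge\ell_i .
$$

The second equality uses $f(i+t)=f(i)+f'(i)t-t^2$ and stationarity. The terms with $i>H$ are nonnegative. Cancelling $\sum_{i=0}^H\ell_iy_i$ leaves $0\ge\ell_0-\epsilon\sum_{d=0}^H\ell_d$. The weights do not depend on $\epsilon$, so this is false for small $\epsilon$. For such $\epsilon$, we conclude that $C(o)=y_0=\infty$.

**Using the reserve.** By Eq. (5), the reserved leaves have infinite total absolute error. Hence so do those of one sign. Stop at a finite time when the reserved leaves of that sign have total absolute error at least $(L+1)/(\eta\beta)$, and move once at each of them. This shifts $e(o)$ by at least $L+1$ from a point of $[-1,1]$. ∎

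### A.3 The Sharp Threshold

*Proof of Theorem 5.1.* (i) Let $x$ attain the maximum in Eq. (3), so that $\kappa/x+\phi_D(x)\le1$. Put $\rho=\beta/x=\eta\kappa/x<1$, and define

$$
\Phi_v=\sum_{w\text{ in the subtree of }v}\rho^{\operatorname{dist}(v,w)}|e(w)|.
$$

A move $d$ levels below $v$ changes $\Phi_v$ by at most

$$
\rho^d|z|\Bigl(\rho-\eta+\eta\sum_{j=1}^{\min(d,D)}x^j\Bigr)
=\eta\rho^d|z|\Bigl(\frac\kappa x-1+\sum_{j=1}^{\min(d,D)}x^j\Bigr)\le0.\tag{7}
$$

A new leaf's potential is at most its parent's potential before the move. Thus $\max_v\Phi_v$ never increases, and it bounds $\max_v|e(v)|$.

The difference of two runs with the same retrieval history evolves by moves whenever their rewards agree. A unit change in $Q_0$ gives initial potential $1$. A unit change in the reward of a task retrieving $u$ creates the perturbation $\alpha\beta^j$ at $u^{(j)}$ for $0\le j\le D$. Its potentials are at most $\alpha(1+\phi_D(x))\le2\alpha$. This proves the influence bounds and the bound $|e(v)|\le|e_0|$.

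Now let all rewards equal $r$. For $d=0$, Eq. (7) gives a decrease of at least $\eta|z|\phi_D(x)\ge\eta|z|x$. Hence $C(v)\le|b(v)|/x$ for all $v$. By Eq. (5) and induction, the sum of $C(w)$ over vertices $j$ levels below $v$ is at most $C(v)/(\eta x)^j$. The total variation of $e(v)$ is therefore at most $C(v)\sum_{j\ge0}(\kappa/x)^j<\infty$, so $e(v)$ converges. If $v$ is retrieved infinitely often, $C(v)<\infty$ forces the limit to be zero.

(ii) Run the doubling sequence repeatedly, each time from the last-born leaf.

(iii) Fix a sequence of $M$ moves and a leaf chosen at store size $n$. Consider the event that, among the next $n$ tasks, those retrieving from the leaf's subtree perform exactly this sequence, all with reward $r$. Summing over the positions of these tasks, its conditional probability is at least

$$
\binom nM\Bigl(\frac{ap_0}{2n}\Bigr)^M\Bigl(1-\frac{a'(M+1)}n\Bigr)^n\ge p_M>0\tag{8}
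$$

for all large $n$, where $p_M$ does not depend on $n$.

When a leaf is retrieved, its error is copied to a new leaf, whatever the reward. So an error once held by a leaf is held by some leaf forever. In particular, the largest absolute leaf error $Z_n$ is nondecreasing.

Apply Eq. (8) to the doubling sequence and a leaf attaining $Z_n$. It shows that $Z_{2n}\ge2Z_n$ with conditional probability at least $p_m$. The strong law for bounded martingale differences gives $\liminf_j j^{-1}\log_2Z_{2^j}\ge p_m$ almost surely. By monotonicity, any $c<p_m$ works.

With clipping, repeated retrieval of a leaf with reward $r$ maps its error by $e\mapsto e-\mathrm{clip}(\eta e)$. Starting from $e_0$, this tends to zero without reaching it. By Eq. (8), almost surely some leaf eventually has an error $b$ with $0<|b|\le\epsilon_{\rm clip}$. A leaf with error $b$ then exists forever. The sequence of Lemma 4.1, run from such a leaf, never triggers clipping. By Eq. (8) again, for each integer $L$ that sequence is almost surely executed at some time, producing an error of magnitude at least $L|b|$. ∎

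### A.4 General Retrieval and Epoch Sizes

*Proof of Theorem 5.2.* For $k\ge2$, a child no longer preserves its parent's error. We therefore start many copies of one long sequence of moves and show that some finish.

Fix a large store size $n$ at the end of an epoch. "With high probability" (w.h.p.) means with failure probability at most $\exp(-n^{\Omega(1)})$. We use $O(\log n)$ such events. When a conditional probability estimate requires one of them, we apply the Chernoff bound to the process stopped at that event's first failure.

**The program.** Let $h=\lfloor c_1\log n\rfloor$ and $J=2+mh$, with $c_1>0$ chosen last. The program consists of $J$ moves in $h+1$ blocks. The first block makes two moves at a starting leaf. Each later block runs the doubling sequence from the last-born leaf of the preceding block.

The *active set* of a copy consists of the current block's initial leaf and the memories it has created in that block. It has at most $m+1$ elements. A move is carried out by retrieving the prescribed active memory together with $k-1$ non-active *helpers*. A task *touches* a set if it retrieves one of its members.

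Suppose the moves of a copy occur in distinct epochs and no other task touches its active set. The active set is then a tree closed under descendants, so $N_v\le1$ on it. By Eq. (1), the value of the final leaf is

$$
\Lambda=\xi_0Q_{\rm start}+\sum_{j=1}^J(\xi_jF_j+\zeta_jR_j).\tag{9}
$$

Here $Q_{\rm start}$ is the birth value of the starting leaf, $F_j$ is the sum of the helpers' values at move $j$, and $R_j$ is that move's reward. The coefficients depend only on the program and the parameters. With the other inputs fixed, a unit change in $R_1$ changes the starting memory by $\alpha$ and its second child by $\alpha/k$. The perturbation then follows Eq. (2). Hence

$$
|\zeta_1|\ge2^h\alpha/k.\tag{10}
$$

**Windows.** Put $K=1+\sum_{d=0}^Dk^{d+1}$. Fix $\epsilon\in(0,1/2]$ with $8a'\epsilon K(m+1)\le1$. Set $n_J=n$, and for $j=J,\dots,0$ set

$$
W_j=B\lfloor\epsilon n_j/B\rfloor,\qquad n_{j-1}=n_j-W_j.
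$$

Window $j$ consists of the $W_j$ tasks that raise the store size from $n_{j-1}$ to $n_j$. It is a union of epochs. For small $c_1$, all $n_j\ge n^{0.9}$.

In window $j$, a given memory is retrieved with probability at most $2a'/n_j$ per task. The Chernoff bound gives the following fact.

> **(F)** Let $S\ge n^{1/10}$. Suppose a set is determined before each task and always has at most $S$ members. Then w.h.p. at most $S/(2K(m+1))$ tasks of the window touch it.

**Marked memories.** By (F), w.h.p. at least half of the memories born in window $j-1$ are leaves at its end. Let $\mu_j$ be a median of the leaf values at the start of window $j$. At least $W_{j-1}/4$ leaves lie on each side of $\mu_j$, counting ties on both sides.

At the start of window $1$, choose two disjoint families of $g_0=\lceil n^{1/4}\rceil$ starting leaves, indexed by $\sigma\in\{+1,-1\}$, with $\sigma\xi_0(Q_{\rm start}-\mu_1)\ge0$. Mark these leaves. Whenever a later task touches a marked memory, mark its child, its retrieved memories, and their ancestors within distance $D$. This adds at most $K$ marks. All active memories are marked. By induction using Eq. (1), the value of an unmarked memory does not depend on the reward of any task that touched a marked one.

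Apply (F) in window $j$ with $S=2^{j+1}g_0$. If at most $S/2$ memories are marked at its start, then w.h.p. at most $S$ are marked at its end. For small $c_1$, at most $\sqrt n$ memories are ever marked.

Call a helper *eligible* for family $\sigma$ in window $j$ if it is unmarked, has been a leaf since the start of the window, and satisfies $\sigma\xi_j(Q-\mu_j)\ge0$. Apply (F) to $\lceil W_{j-1}/4\rceil$ leaves on the required side of the median. W.h.p. at least

$$
W_{j-1}/8-\sqrt n\ \ge\ \epsilon n_j/40
$$

helpers are eligible throughout the window.

**A constant fraction of copies advances.** Suppose a family has $g\ge n^{1/8}$ surviving copies at the start of window $j$. By (F) with $S=(m+1)g$, w.h.p. at least $g/2$ of them remain untouched throughout the window.

Say that a task *advances* a copy not yet touched in this window if it performs move $j$ with eligible helpers and receives a prescribed reward in $\{0,1\}$ maximizing $\sigma\zeta_jR_j$. Each task advances some copy with conditional probability at least

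$$
\frac g2\binom{\lfloor\epsilon n_j/40\rfloor}{k-1}\,a\,n_j^{-k}\,p_0\ \ge\ \frac{c_2\,g}{n_j},
$$

where $c_2>0$ is independent of $n$, $j$, and $c_1$. Since $W_j\ge\epsilon n_j/2$, w.h.p. at least $g'=\lfloor c_2\epsilon g/4\rfloor$ copies advance.

Apply (F) to the active sets of the first $g'$ such copies, adding each set just after it advances. W.h.p. at least $g'/2$ of these copies are not touched again in the window. Retain $\lfloor g'/2\rfloor\ge c_3g$ of them, where $c_3\in(0,1)$ is independent of $c_1$. Finally, choose $c_1$ small enough that $c_3^Jg_0\ge n^{1/8}$ for large $n$.

**Conclusion.** W.h.p. a copy from each family completes the program. Their final memories are leaves at store size $n$, with values $\Lambda^+$ and $\Lambda^-$. The choices of starting leaves, helpers, and rewards in Eq. (9) give

$$
\Lambda^+-\Lambda^-\ge\sum_{j=1}^J|\zeta_j|\ge|\zeta_1|.
$$

Since the helpers were unmarked, each copy's first reward has influence exactly $|\zeta_1|$ on its final value. By Eq. (10), $|\zeta_1|\ge n^c$ for some $c>0$ and all large $n$. The failure probabilities are summable over $n$, so the Borel–Cantelli lemma completes the proof. ∎

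*Proof of Proposition 5.3.* Put $\eta_0=\alpha(1-\gamma)$. Let $A$ be an antichain of size $k$ with mean error $\bar e$. Retrieving $A$ replaces each $e(u)$, $u\in A$, by $(1-\alpha)e(u)+\alpha\gamma\bar e$, and so multiplies the mean by $1-\eta_0$. Retrieving it $N$ times creates leaves with errors $(1-\eta_0)^i\bar e$ for $0\le i<N$. Their total is $g$ times the original total of $A$, where

$$
g=\frac{1-(1-\eta_0)^N}{k\eta_0}.
$$

Choose $N$ divisible by $k$ with $g>1$, and scale so that $\bar e=1$. Split the new leaves into $k$-sets and repeat the operation on each. After $h$ rounds, the newest leaves have errors in $(0,1]$ with total $kg^h$.

Set aside $k$ of them, $v_1,\dots,v_k$. Split the rest into $(k-1)$-sets, ignoring any remainder, and retrieve each set once together with $v_1$. The error of $v_1$ stays in $[0,1]$. The resulting children of $v_1$ have errors in $[0,1]$ with total at least $g^h-2$.

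Split these children into $k$-sets, again ignoring any remainder, and retrieve each set once. Each child has exactly one path to $v_1$, so $N_{v_1}=k$. A set with mean error $z$ therefore lowers $e(v_1)$ by $\beta\eta_0z$. The total decrease is at least $\beta\eta_0(g^h-k-1)/k$. For large $h$, the antichain $\{v_1,\dots,v_k\}$ has mean error at most $-2$.

The same finite procedure applies to any antichain of size $k$, and it at least doubles the absolute mean. Iterate it from the initial memories. ∎

### A.5 Exact Mean Dynamics

*Proof of Theorem 5.4.* Let $X_n(d)$ be the expected total error at depth $d$, divided by $e_0$, with $X_n(-1)=0$. Uniform retrieval gives

$$
X_{n+1}=\Bigl(I+\frac Mn\Bigr)X_n,\qquad (MX)(d)=X(d-1)-\eta\sum_{j\ge0}\beta^jX(d+j).
$$

Thus $X_n(0)=p_n(M)_{00}$.

The entry $(M^t)_{00}$ sums over nonnegative walks of length $t$ from $0$ to $0$. A step $-1$ has weight $1$, and a step $j\ge0$ has weight $-\eta\beta^j$. Append a final step $-1$ to each walk. By the cycle lemma (Dvoretzky and Motzkin, 1947), a sequence of $t+1$ integers, each at least $-1$ and with sum $-1$, has exactly one rotation whose proper partial sums are nonnegative. With

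$$
\psi(w)=w-\eta\sum_{j\ge0}(\beta/w)^j=w-\frac{\eta w}{w-\beta},
$$

we obtain

$$
(M^t)_{00}=\frac1{2\pi i}\oint\frac{\psi(w)^{t+1}}{(t+1)w^2}\,dw=\frac1{2\pi i}\oint\psi(w)^t\,\frac{\psi'(w)}w\,dw,
$$

where the contour is a large circle. Hence

$$
X_n(0)=\frac1{2\pi i}\oint p_n(\psi(w))\,\frac{\psi'(w)}w\,dw.
$$

Put $\tau=\sqrt{\beta\eta}$ and shrink the contour to $w=\beta+\tau e^{i\theta}$. It crosses the pole $w=0$ exactly when $\kappa>1$, and the residue there is $\psi'(0)=1+1/\kappa$. On the new contour, $\psi(w)=s(\sin\theta)$ and $\psi'(w)\,dw=2i\tau\cos\theta\,d\theta$. Pair $\theta\in[-\pi/2,\pi/2]$ with $\pi-\theta$, using

$$
\frac1{\beta+\tau e^{i\theta}}-\frac1{\beta-\tau e^{-i\theta}}=-\frac{2\tau\cos\theta}{\beta\,s(\sin\theta)}.
$$

The substitution $y=\sin\theta$ gives Eq. (4).

On the segment of integration, $\operatorname{Re}s=\beta-\eta$ is nonzero and exceeds $-1$. Euler's limit formula gives $p_n(s)=n^s\bigl(1/\Gamma(1+s)+O(1/n)\bigr)$ uniformly there. The function $G(y)=1/\bigl(s(y)\Gamma(1+s(y))\bigr)$ is smooth and nonzero, with $G(-y)=\overline{G(y)}$. For such a function, the endpoint expansion of Fourier integrals (Erdélyi, 1956) gives, as $T\to\infty$,

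$$
\int_{-1}^1G(y)\sqrt{1-y^2}\,e^{iTy}\,dy=\sqrt{2\pi}\,T^{-3/2}\Bigl(\operatorname{Re}\bigl[G(1)e^{i(T-3\pi/4)}\bigr]+o(1)\Bigr).
$$

Take $T=2\tau\log n$. The constant term in Eq. (4) is present only when $\beta>\eta$, and is then of lower order. This proves the asymptotic formula. ∎
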